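\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathsf m}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\LENS}{\textsf{LENS}}
\newcommand{\GAP}{\textsf{GAP}}

\title{Stationarity suffices: near-optimal recovery of geographic ancestry\\ under an arbitrary unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Bhaskar, Javanmard, Courtade and Tse proposed inferring the geographic origins of individuals from their genotypes under one structural assumption: allele frequencies are second-order stationary in space, with an unknown covariance. Existing arguments for recovering the locations need more, namely that the covariance is twice differentiable or is a monotone function of a distance. We prove that stationarity suffices. For every continuous covariance under which distinct places are genetically distinct, a polynomial-time algorithm recovers the locations up to an affine map. With $n$ individuals and $p$ SNPs, its maximum error outside any fixed boundary layer is at most
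\[
C\log n\,\Big(\sqrt{\log n/p}+\sup_{|u|\le h}\gamma(u)\Big),
\]
where $\gamma$ is the variogram and $h$ is the radius of the largest gap in the sample. This rate is minimax optimal up to the factor $\log n$. The covariance may be anisotropic, non-monotone and nowhere differentiable, the habitat need not be convex, and the sampling may be arbitrarily uneven. The algorithm first learns Lebesgue measure from genetic distances by linear programming. It then uses the fact that the common neighbours of two individuals are centred at their midpoint. We also give a stationary model in which PCA and the original \GAP{} algorithm are inconsistent, whatever threshold is used.

\section{Introduction}
Principal components of genotype data can resemble a map of the places where the samples originated (Novembre et al., 2008). They also carry systematic distortions that are caused by the spatial covariance itself (Novembre and Stephens, 2008). Model-based methods avoid these by prescribing a parametric covariance (Wasser et al., 2004; Bradburd et al., 2016). Bhaskar et al.\ (2016) proposed to keep only stationarity, and to let the covariance decay in an unknown way that may depend on direction. Their algorithm \GAP{} estimates genetic distances and passes the short ones to ISOMAP (Tenenbaum et al., 2000). They bounded the error of their covariance estimates, but gave no bound for the inferred locations. Their link between genetic and spatial distance is a second-order Taylor expansion at the origin. This expansion does not exist for exponential covariances, nor for the covariances in their simulations. It therefore remained to decide whether their model permits recovery of the map, and with what accuracy.

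Later theory covers two situations. The first is smoothness. For a $C^2$ translation-invariant kernel on a convex domain, Whiteley et al.\ (2021, 2022) showed that geodesic distance on the feature manifold equals Euclidean distance after a linear change of coordinates. For noiseless samples from a smooth manifold isometric to a convex set, Arias-Castro and Chau (2020) found the minimax rate $h^2$. The second situation is that similarity is an unknown monotone function of a Euclidean or geodesic distance. This includes ordinal embedding (Arias-Castro, 2017) and the distance-denoising theorems of Fefferman et al.\ (2025) and Huang et al.\ (2026). Giraud et al.\ (2021) treat a related shape constraint on the circle. These last three papers have independent noise on each pair, which differs from the noise in genotype data. A general stationary covariance belongs to neither situation. It can have different roughness in different directions, and the set of places genetically close to a given place can be disconnected.

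There are also qualitative uniqueness theorems. Surjective isometries between finite-dimensional metric linear spaces are affine (Charzy\'nski, 1953; see Vestfrid, 2003, for local results). Perrin and Meiring (1999) proved uniqueness of the spatial deformation that makes a field stationary and isotropic. These results concern exact data on a continuum and give no rate of estimation.

Here we solve the localization problem for the general stationary model, with an error bound that is optimal up to one logarithm. The bound has two terms: the sampling noise of $p$ SNPs, and the genetic differentiation between neighbouring sampling sites. Our algorithm, \LENS{}, never converts a genetic distance into a spatial one. It uses only the fact that every covariance is an even function, so that the intersection of two genetic neighbourhoods is symmetric about the midpoint of their centres.

Several classical ideas enter the proof. The symmetric intersection of two balls is the device of Mazur and Ulam (1932). Our weighting step is a quantitative and local form of the uniqueness of uniformly distributed measures (Christensen, 1970), and plays the role of density normalization in diffusion maps (Coifman and Lafon, 2006). Finding coordinates as approximate solutions of linear equations follows Roweis and Saul (2000) and Donoho and Grimes (2003). To show that our equations have only affine solutions, we use the sum of squares behind the Bakry--\'Emery calculus on abelian groups (Klartag et al., 2016).

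\section{Methods}
\subsection{Model}
The habitat $D\subset\R^d$ is a connected open set of diameter at most $1$ that equals the interior of its closure. Geography corresponds to $d=2$. Write
\[
D_r=\{x\in D:\operatorname{dist}(x,\partial D)>r\},
\]
and fix $r>0$ with $D_r$ nonempty. There are $n\ge2$ individuals at unknown, deterministic locations $z_1,\dots,z_n\in D$. For $0<h\le1/2$, the sample has \emph{gap at most $h$} if every point of $D$ is within distance $h$ of some $z_i$. Nothing else is assumed about the locations.

The allele frequencies $q_1,\dots,q_p$ are independent, $[0,1]$-valued, second-order stationary random fields on $\R^d$ with continuous covariances. Given these fields, the genotypes are independent with
\[
x_{i\ell}\sim\mathsf{Binomial}(2,q_\ell(z_i)).
\]
Let $\eta$ be the average of the $p$ covariance functions. In the model of Bhaskar et al.\ these functions are all equal. The \emph{variogram} and its modulus are
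\begin{equation}\label{eq:vario}
\gamma(u)=\eta(0)-\eta(u)=\frac1{2p}\sum_{\ell=1}^p\E\big(q_\ell(z+u)-q_\ell(z)\big)^2,
\qquad \bar\gamma(s)=\sup_{|u|\le s}\gamma(u).
\end{equation}
Our bounds are uniform over all models with
\begin{equation}\label{eq:class}
c|u|^2\le\gamma(u)\le\omega(|u|)\qquad\text{for }|u|\le1,
\end{equation}
where $c>0$ and $\omega$ is any nondecreasing function with $\omega(0+)=0$.

\emph{Every} continuous variogram without a zero in $0<|u|\le1$ satisfies \eqref{eq:class} for some $c$ and $\omega$. Indeed, $\sqrt\gamma$ is subadditive by \eqref{eq:vario}. With $N=\lfloor1/|u|\rfloor$ this gives
$\gamma(u)\ge\gamma(Nu)/N^2\ge|u|^2\min_{1/2\le|v|\le1}\gamma(v)$.
A condition excluding zeros is unavoidable, since $\gamma(u)=0$ means that $z$ and $z+u$ have the same allele frequencies.

An invertible affine change of coordinates preserves stationarity. As in Bhaskar et al., we therefore measure error after affine alignment:
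\[
\cL_r(\hat z)=\inf_{A\text{ affine}}\ \max_{i:\,z_i\in D_r}|A\hat z_i-z_i|.
\]

\subsection{Algorithm}
\LENS{} has four steps, which are specified in Supplementary Information \S1.2.
\begin{enumerate}
\item[(1)] Compute an unbiased estimate $\hat\gamma_{ij}$ of $\gamma(z_i-z_j)$ for each pair of individuals.
\item[(2)] Identify individuals who are away from the boundary, by counting how many well-separated genetic neighbours they have.
\item[(3)] Find weights $m_j\ge0$ under which all these individuals see nearly the same distribution of genetic distances. This is a linear program.
\item[(4)] Find coordinates in which each of them is nearly the weighted mean of its neighbours, and the common neighbours of each pair have weighted mean near the midpoint of the pair. This is again done by linear programming.
\end{enumerate}
The tuning constants depend only on $d,D,r,c,\omega$. The algorithm is not given $\gamma$ or $h$, and its neighbourhood size does not shrink as $n$ grows. Throughout, $C$ denotes a positive constant that depends only on $d,D,r,c,\omega$ and may change between occurrences. The same convention applies to $O(\cdot)$.

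\section{Results}
\subsection{Spatial reconstruction accuracy}
Define
\begin{equation}\label{eq:rate}
\eps=\sqrt{\frac{\log n}{p}}+\bar\gamma(h),\qquad
\delta=\inf_{0<s\le1/2}\Big\{\bar\gamma(s)+\eps\log\frac1s\Big\}.
\end{equation}

\begin{thm}\label{thm:upper}
\LENS{} runs in time polynomial in $n$ and $p$. For every model satisfying \eqref{eq:class} and every sample with gap at most $h$, with probability at least $1-1/n$,
\[
\cL_r(\hat z)\le C\delta\le C\log n\,\Big(\sqrt{\frac{\log n}{p}}+\bar\gamma(h)\Big).
\]
\end{thm}

The second inequality follows by taking $s=h$, because $n\ge h^{-d}/C$. Taking $s$ small and fixed shows that $\delta\to0$ as $\eps\to0$, however rough the covariance is. If $\omega(s)$ is a multiple of $s^\alpha$, then $\delta\le C\eps\log(1/\eps)$ for $\eps\le1/2$.

For example, suppose that $\omega$ has this form and that the locations are drawn independently from a density bounded below on a convex planar habitat. Then $h^2$ is of order $\log n/n$ with high probability, and the error is $p^{-1/2}+n^{-\alpha/2}$ up to logarithms. For $\alpha>1$ and large $p$, this is smaller than the spacing between samples.

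Consistency extends to individuals near the boundary.

\begin{cor}\label{cor:all}
Fix $D,c,\omega$ and $\zeta>0$. There are $r,\eps_0>0$ such that, whenever \eqref{eq:class} holds and $\eps\le\eps_0$, the output of \LENS{} satisfies $\inf_A\max_{1\le i\le n}|A\hat z_i-z_i|\le\zeta$ with probability at least $1-1/n$.
\end{cor}

\subsection{Optimality}
Both terms of $\eps$ are necessary. Every variogram satisfies $\bar\gamma(Ns)\le N^2\bar\gamma(s)$ for positive integers $N$, so it is natural to consider moduli that grow at most quadratically.

\begin{thm}\label{thm:lower}
Let $D$ be convex, let $\omega(s)/s^2$ be nonincreasing on $(0,1]$, and let
\[
c\le\min\{\omega(1)/6,\ 1/(192d(d+1))\}.
\]
There is a constant $C$ such that the following holds for all $h\le1/C$, $n\ge Ch^{-d}$ and $p\ge1$. For every estimator $\hat z$ there are a model satisfying \eqref{eq:class} and a sample with gap at most $h$ for which, with probability at least $1/2$,
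\[
\cL_r(\hat z)\ge\frac1C\min\Big\{1,\ \sqrt{\frac{\log n}{p}}+\omega(h)\Big\}.
\]
\end{thm}

The two theorems determine the minimax error within a factor $O(\log n)$ for every such modulus. The term $\omega(h)$ comes from aliasing, and it can be much larger than $h$.

\subsection{Comparison with \GAP{} and PCA}
Tuning the threshold of \GAP{} cannot give even the conclusion of Corollary~\ref{cor:all}.

\begin{propo}\label{prop:gap}
There is a model satisfying \eqref{eq:class} on a planar square with the following property. Sample the centres of an $N\times N$ grid of cells, and give \GAP{} the exact genetic distances $\sqrt{\gamma(z_i-z_j)}$. For every sequence of thresholds for which the neighbourhood graph is connected, the root mean squared error after optimal affine alignment has a positive lower limit as $N\to\infty$. The same holds for PCA of the exact centred covariance matrix.
\end{propo}

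\section{Discussion}
Second-order stationarity contains enough information to reconstruct the map at nearly the parametric rate in the number of SNPs. Smoothness of the covariance determines how densely the habitat must be sampled. The proof uses the genotypes only through an entrywise bound on $\hat\gamma_{ij}-\gamma(z_i-z_j)$. It therefore applies to linked SNPs, and to other noisy translation-invariant covariance matrices, whenever such a bound is available.

The results have limitations. We do not know whether the extra logarithm is necessary. For individuals in the boundary layer we prove consistency but no rate. The lower bound $\omega(h)$ concerns the worst sample with a given gap, and random samples may allow faster rates. Finally, the constants obtained from the proof are large, and we make no claim about performance on real datasets.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
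\item Arias-Castro E. 2017. Some theory for ordinal embedding. \emph{Bernoulli} 23.
\item Arias-Castro E, Chau PA. 2020. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
\item Bhaskar A, Javanmard A, Courtade TA, Tse D. 2016. Novel probabilistic models of spatial genetic ancestry with applications to stratification correction in genome-wide association studies. arXiv:1610.07306.
\item Bradburd GS, Ralph PL, Coop GM. 2016. A spatial framework for understanding population structure and admixture. \emph{PLoS Genet.} 12.
\item Charzy\'nski Z. 1953. Sur les transformations isom\'etriques des espaces du type (F). \emph{Studia Math.} 13.
\item Christensen JPR. 1970. On some measures analogous to Haar measure. \emph{Math. Scand.} 26.
\item Coifman RR, Lafon S. 2006. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 21.
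\item Donoho DL, Grimes C. 2003. Hessian eigenmaps. \emph{Proc. Natl. Acad. Sci. USA} 100.
\item Fefferman C, Marty J, Ren K. 2025. Recovering geodesic distances from noisy observations. arXiv:2511.13025.
\item Giraud C, Issartel Y, Verzelen N. 2021. Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098.
\item Huang H, Jiradilok P, Mossel E. 2026. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
\item John F. 1948. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}.
\item Klartag B, Kozma G, Ralli P, Tetali P. 2016. Discrete curvature and abelian groups. \emph{Canad. J. Math.} 68.
\item Manichaikul A, et al. 2010. Robust relationship inference in genome-wide association studies. \emph{Bioinformatics} 26.
\item Mazur S, Ulam S. 1932. Sur les transformations isom\'etriques d'espaces vectoriels norm\'es. \emph{C. R. Acad. Sci. Paris} 194.
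\item Novembre J, et al. 2008. Genes mirror geography within Europe. \emph{Nature} 456.
\item Novembre J, Stephens M. 2008. Interpreting principal component analyses of spatial population genetic variation. \emph{Nat. Genet.} 40.
\item Perrin O, Meiring W. 1999. Identifiability for non-stationary spatial structure. \emph{J. Appl. Probab.} 36.
\item Roweis ST, Saul LK. 2000. Nonlinear dimensionality reduction by locally linear embedding. \emph{Science} 290.
\item Tenenbaum JB, de Silva V, Langford JC. 2000. A global geometric framework for nonlinear dimensionality reduction. \emph{Science} 290.
\item Vestfrid IA. 2003. On bijective isometries. \emph{Acta Univ. Carolin. Math. Phys.} 44.
\item Wasser SK, et al. 2004. Assigning African elephant DNA to geographic region of origin. \emph{Proc. Natl. Acad. Sci. USA} 101.
\item Whiteley N, Gray A, Rubin-Delanchy P. 2021. Matrix factorisation and the interpretation of geodesic distance. arXiv:2106.01260.
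\item Whiteley N, Gray A, Rubin-Delanchy P. 2022. Discovering latent topology and geometry in data: a law of large dimension. arXiv:2208.11665.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{\S\arabic{section}}
\begin{center}{\LARGE Supplementary Information}\end{center}

\section{The localization algorithm}
\subsection{Why common neighbours?}
For $t\in\R$ define the neighbourhood kernel and its mass by
\[
k_t(u)=(t-\gamma(u))_+^2\,\mathbf 1\{|u|\le1\},\qquad Z(t)=\int k_t .
\]
For a continuous function $F$, define
\begin{align}
R_tF(x)&=\int k_t(x-y)\,\big(F(y)-F(x)\big)\,dy,\label{eq:R1}\\
R_tF(x,x')&=\int k_t(x-y)\,k_t(x'-y)\,\big(2F(y)-F(x)-F(x')\big)\,dy.\label{eq:R2}
\end{align}
Since $k_t$ is even, the reflections $y\mapsto2x-y$ and $y\mapsto x+x'-y$ show that both expressions vanish when $F$ is affine. These identities are exact for every covariance. The kernel values between individuals can be estimated without knowing their locations.

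Two difficulties remain. First, the integrals are taken with respect to Lebesgue measure, which is not observed. Second, approximate solutions must be shown to be nearly affine, with an error that is \emph{linear} in the residual. Propositions~\ref{prop:quad} and~\ref{prop:rigid} resolve them.

\subsection{\LENS{} algorithm}
We write $B(x,s)$ for a closed Euclidean ball and $e_1,\dots,e_d$ for the standard basis. All proofs are in \S2.

\bigskip\noindent\textbf{Step (1): Estimating the variogram.}
Set $\hat\gamma_{ii}=0$ and, for $i\ne j$,
\[
\hat\gamma_{ij}=\frac1{4p}\sum_{\ell=1}^p\big[x_{i\ell}(x_{i\ell}-1)+x_{j\ell}(x_{j\ell}-1)-x_{i\ell}x_{j\ell}\big].
\]
Up to sign and scaling, this is the numerator of the kinship estimator of Manichaikul et al.\ (2010). It requires no estimate of the mean allele frequencies.

\begin{propo}\label{prop:conc}
With probability at least $1-1/n$,
\begin{equation}\label{eq:event}
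\max_{i,j}|\hat\gamma_{ij}-\gamma(z_i-z_j)|\le\eps.
\end{equation}
\end{propo}

The rest of the analysis of \LENS{} is deterministic and assumes \eqref{eq:event}. It also assumes that $\eps$ is below a sufficiently small constant. Otherwise Theorem~\ref{thm:upper} is trivial, since $\cL_r\le1$. Then $h$ and $\delta$ are small too, because $ch^2\le\eps$ and $\delta\le\omega(s)+\eps\log(1/s)$ for every $s\le1/2$. Moreover,
\begin{equation}\label{eq:epsdelta}
\eps\log(1/\eps)\le C\delta .
\end{equation}
To see this, use the second term in the definition of $\delta$ if $s\le\eps^{1/4}$, and use $\bar\gamma(s)\ge c\sqrt\eps$ otherwise.

\bigskip\noindent\textbf{Step (2): Finding interior individuals.}
\begin{propo}\label{prop:int}
For each constant $a\in(0,r]$ there is a constant $a'\in(0,a)$ such that, for small enough $\eps$, one can compute from $\hat\gamma$ in polynomial time a set $I$ with
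\[
\{i:z_i\in D_a\}\subset I\subset\{i:z_i\in D_{a'}\}.
\]
\end{propo}
We apply this three times, obtaining sets $I_1\subset I_2\subset I_3$. First take $a_1=r$. Next choose $a_2<a_1'/2$ so small that $D_{a_1'}$ lies in a single component $\Omega$ of $D_{2a_2}$. This is possible because every compact subset of $D$ lies in a compact connected subset of $D$. Finally take $a_3=a_2'/2$.

Fix any $i_0\in I_1$. Fix a rational $\tau>0$ and a number $s_0$ such that
\[
\rho:=2\sqrt{\tau/c}\le\frac{a_3'}{20d},\qquad 0<s_0\le\rho,\qquad \omega(s_0)\le\tau/4 .
\]
Then $k_t$ is supported in $B(0,\rho)$ for every $t\le4\tau$.

\bigskip\noindent\textbf{Step (3): Learning Lebesgue measure.}
Put $\hat k_t(i,j)=(t-\hat\gamma_{ij})_+^2$, so that
\begin{equation}\label{eq:khat}
k_{t-\eps}(z_i-z_j)\le\hat k_t(i,j)\le k_{t+\eps}(z_i-z_j).
\end{equation}
For weights $m\in[0,\infty)^n$ let $\widehat W_i(t)=\sum_jm_j\hat k_t(i,j)$. Consider the linear constraints
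\begin{equation}\label{eq:LP}
\widehat W_{i_0}(\tau)=1,\qquad
\widehat W_i(t)\le\widehat W_{i'}(t+\sigma)\quad\text{for all } i,i'\in I_3,\ t\in\sigma\Z\cap[-1,2\tau].
\end{equation}
Take the smallest $\sigma\le1$ among $1/p,2/p,4/p,\dots$ for which they are feasible, and take any feasible $m$. Let $\mm$ be the measure that places mass $m_j$ at $z_j$ for each $j$.

For a continuous function $G$ on $\R^d$, let $[G]$ be the least $M$ such that, for all $x$ and all $|u|\le\rho$,
\[
|G(x)|\le M,\quad|G(x+u)-G(x)|\le M\sqrt{\gamma(u)},\quad|G(x+u)+G(x-u)-2G(x)|\le M\gamma(u).
\]
This is a translation-invariant norm. Put $U=D_{a_3+\rho}$ and $\kappa=1/Z(\tau)$. Note that $1/C\le\kappa\le C$.

\begin{propo}\label{prop:quad}
Step (3) finds weights. They satisfy $\mm(U)\le C$, and $|k_\tau*\mm-1|\le C\eps$ on $U$. For every $G$ supported in $D_{a_3+3\rho}$,
\[
\Big|\sum_jm_jG(z_j)-\kappa\int G\Big|\le C\delta\,[G].
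\]
\end{propo}

\bigskip\noindent\textbf{Step (4): Global embedding.}
Partition $B(0,\rho)$ into $N_0$ cells of diameter at most $s_0/2$. Let $T$ consist of $N_0+1$ equally spaced levels from $\tau$ to $2\tau$. For $f\in\R^n$, let $\operatorname{Res}(f)$ be the largest absolute value among
\begin{equation}\label{eq:res}
\sum_lm_l\hat k_t(i,l)(f_l-f_i),\qquad
\sum_lm_l\hat k_t(i,l)\hat k_t(j,l)(2f_l-f_i-f_j),
\end{equation}
over $i,j\in I_2$ and $t\in T$. Fix $r_*>0$ such that $D_r$ contains a closed ball of radius $2r_*$, and let $L=\lceil(2/r_*)^d\rceil$.

Choose $i_1,\dots,i_d\in I_1$ and $\hat z_1,\dots,\hat z_n\in[-L,L]^d$ to minimize the largest residual of the $d$ coordinate vectors of $\hat z$, subject to
\begin{equation}\label{eq:pins}
\hat z_{i_0}=0,\qquad\hat z_{i_\nu}=e_\nu\quad(1\le\nu\le d).
\end{equation}
This requires at most $n^d$ linear programs. Finally, for each $i\notin I_1$, replace $\hat z_i$ by $\hat z_j$, where $j\in I_1$ minimizes $\hat\gamma_{ij}$. If any step of the algorithm cannot be completed, return zeros.

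\begin{propo}\label{prop:rigid}
Let $F$ be continuous on $\R^d$. Suppose that $|R_tF(x)|\le\theta$ and $|R_tF(x,x')|\le\theta$ for all $t\in T$ and all $x,x'\in B(x_0,12d\rho)$. Then $F$ is uniformly within $C\theta$ of an affine function on $B(x_0,s_0)$.
\end{propo}

\subsection{Relation to previous spatial models}
The isotropic simulations of Bhaskar et al.\ apply the logistic function to a Gaussian field with covariance proportional to $\exp(-(\alpha_1|u|)^{\alpha})$, for $\alpha\in\{0.5,1,1.5\}$. The resulting variogram is comparable to $|u|^\alpha$ for $|u|\le1$. The upper bound holds because the logistic function is Lipschitz, and the lower bound comes from the linear term of its Hermite expansion. Their directional models have the same property after averaging over SNPs, provided the directions span the plane. Theorem~\ref{thm:upper} thus covers both families, although neither has a twice differentiable covariance.

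\section{Proofs}
\subsection{Preliminaries}
Every $y\in D_{3dh}$ lies in the convex hull of the sample points within distance $3h$ of it. Otherwise there would be a unit vector $e$ with $\langle e,z_j-y\rangle<0$ for all those points, which fails for a sample point within $h$ of $y+2he$. Hence there are weights $\lambda_j(y)\ge0$, vanishing unless $|z_j-y|\le3h$, with
\[
\sum_j\lambda_j(y)=1,\qquad\sum_j\lambda_j(y)z_j=y .
\]
They are measurable if we use the first admissible simplex in a fixed list. Let $V$ be the set of the $2d$ vectors $\pm3dh\,e_\nu$.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $[\gamma]\le2$, $[GH]\le4[G][H]$, and $[k_t]\le C$ for $t\le3\tau$. Also $[G]\le C\|G\|_{C^2}$.
\item[(b)] On each ball of radius $3dh$, the function $G$ is within $C\eps[G]$ of an affine function. In particular, $|\sum_j\lambda_j(y)G(z_j)-G(y)|\le C\eps[G]$ for $y\in D_{3dh}$.
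\item[(c)] For $x\in D$, $y\in D_{3dh}$ and $t\in\R$,
\[
k_{t-C\eps}(y-x)\le\sum_j\lambda_j(y)k_t(z_j-x)\le\frac1{2d}\sum_{v\in V}k_{t+C\eps}(y+v-x).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $0\le\gamma\le1/2$ and $\sqrt\gamma$ is even and subadditive, $|\gamma(x+u)-\gamma(x)|\le\sqrt{2\gamma(u)}$. By Bochner's theorem, $\gamma(u)=\int(1-\cos\langle\xi,u\rangle)\,\mu(d\xi)$ for a finite measure $\mu$. Hence
\[
|\gamma(x+u)+\gamma(x-u)-2\gamma(x)|=2\Big|\int\cos\langle\xi,x\rangle\,(1-\cos\langle\xi,u\rangle)\,\mu(d\xi)\Big|\le2\gamma(u).
\]
The second difference of $GH$ at $x$ equals $G(x)$ times that of $H$, plus $H(x)$ times that of $G$, plus two products of first differences. This gives the product bound. The function $s\mapsto(t-s)_+^2$ has a Lipschitz derivative, so Taylor's formula gives $[k_t]\le C$. The cutoff in $k_t$ plays no role here: if one of $x,x\pm u$ lies in the support, then all three lie in $B(0,3\rho)\subset B(0,1)$. The last assertion follows from $|u|^2\le\gamma(u)/c$.

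(b) Let $s=3dh$. Second differences of $G$ with step at most $s$ are bounded by $[G]\bar\gamma(s)\le9d^2\eps[G]$. Let $\varphi$ be a fixed smooth even probability density, rescaled to have support in $B(0,s)$. Then $|G*\varphi-G|\le C\eps[G]$. Since $\nabla^2\varphi$ is even and has integral zero, also $\|\nabla^2(G*\varphi)\|\le C\eps[G]/s^2$. Apply Taylor's formula to $G*\varphi$.

(c) By (b), there are $b_0\in\R$ and $b\in\R^d$ with $\gamma(y+v-x)=b_0+\langle b,v\rangle+O(\eps)$ for $|v|\le3dh$. For every convex $\phi$ we claim that
\[
\phi(0)\le\sum_j\lambda_j(y)\,\phi(\langle b,z_j-y\rangle)\le\frac1{2d}\sum_{v\in V}\phi(\langle b,v\rangle).
\]
The first inequality is Jensen's. For the second, let $\phi_0(s)=(\phi(s)+\phi(-s))/2$. The numbers $\langle b,z_j-y\rangle$ have mean zero under the weights and absolute value at most $3h\|b\|_1$. So the middle expression is at most $\phi_0(3h\|b\|_1)$, which by convexity is at most $d^{-1}\sum_\nu\phi_0(3dh|\langle b,e_\nu\rangle|)$. This proves the claim. Apply it to $\phi(s)=(t\pm C\eps-b_0-s)_+^2$. All the points involved lie in $D$, so the cutoff is again inactive.
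\end{proof}

\subsection{Proof of Proposition~\ref{prop:conc}}
A $\mathsf{Binomial}(2,q)$ variable $x$ has $\E x=2q$ and $\E x(x-1)=2q^2$. Hence $\E\hat\gamma_{ij}=\gamma(z_i-z_j)$ by \eqref{eq:vario}. The estimator is an average of $p$ independent variables with values in $[-1/4,1/2]$. By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{\log n/p}$ with probability at most $2n^{-32/9}$. A union bound over the pairs completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:int}}
Let $g=\sqrt\gamma$ and $\hat g_{ij}=\sqrt{(\hat\gamma_{ij})_+}$, so that $|\hat g_{ij}-g(z_i-z_j)|\le\sqrt\eps$. Put $b=\sqrt c\,a/4$, and choose $a'<a/4$ with $\omega(2a')\le b^2$. Every boundary point of $D$ is a limit of points outside $\overline D$. By compactness there is $b'\in(0,b]$ such that each point of $D\setminus D_{a'}$ is within $2a'$ of a point $y$ with $\operatorname{dist}(y,D)\ge2b'/\sqrt c$.

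For $|\theta|\le b'$, let $N(\theta)$ be the largest size of a subset of $\{|u|\le1:g(u)\le b+\theta\}$ whose distinct points satisfy $g(u-u')\ge2b'-\theta$. Such a subset lies in $B(0,a/2)$, and its points satisfy $\omega(|u-u'|)\ge b'^2$. So $N$ is bounded by a constant $N_*$, and it is nondecreasing. Put $\xi=b'/(100N_*)$ and assume $\sqrt\eps\le\xi/2$.

Greedily select a maximal set $\mathcal N$ of individuals with pairwise $\hat g\ge\xi$. Their pairwise $g$-distances are at least $\xi/2$, so $|\mathcal N|$ is bounded by a constant. The algorithm stops if that bound is exceeded. Every point of $D$ is within $g$-distance $\xi+2\sqrt\eps\le2\xi$ of a member of $\mathcal N$.

Let $N_i(\theta)$ be the largest size of a subset of $\{j\in\mathcal N:\hat g_{ij}\le b+\theta\}$ with pairwise $\hat g\ge2b'-\theta$. It is computed by examining a bounded number of subsets. For $0\le\theta\le b'/2$,
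\begin{align*}
N_i(\theta)&\le N(\theta+5\xi)&&\text{for every }i,\\
N_i(\theta)&\ge N(\theta-5\xi)&&\text{if }z_i\in D_a,\\
N_i(\theta)&\le N(\theta+5\xi)-1&&\text{if }z_i\notin D_{a'}.
\end{align*}
For the first inequality, translate the chosen individuals by $-z_i$. For the second, translate an optimal set by $z_i$, which puts it inside $D$, and move each point to a member of $\mathcal N$ within $g$-distance $2\xi$. For the third, add the exterior point $y$ before translating. It satisfies $g(y-z_i)\le b$. For each chosen $j$ we have $2b'/\sqrt c\le|y-z_j|\le2a'+a/2\le1$, and so $g(y-z_j)\ge2b'$.

Let $\overline N_i$ and $\overline N$ be the averages over $\theta\in[0,b'/2]$. Shifting the argument by $5\xi$ changes the average of $N$ by at most $10\xi N_*/b'=0.1$. Thus $\overline N_i\le\overline N+0.1$ always, $\overline N_i\ge\overline N-0.1$ if $z_i\in D_a$, and $\overline N_i\le\overline N-0.9$ if $z_i\notin D_{a'}$. For small $h$ some individual lies in $D_a$. Therefore $I=\{i:\overline N_i\ge\max_j\overline N_j-1/2\}$ has the required property.\qed

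\subsection{Proof of Proposition~\ref{prop:quad}}
\emph{Feasibility.} Consider the weights $m_j=\int_{D_{a_3'/2}}\lambda_j(y)\,dy$. For $i\in I_3$, the ball $B(z_i,\rho)$ lies in the domain of integration. Integrating Lemma~\ref{lem:basic}(c) with $x=z_i$ and using \eqref{eq:khat} gives
\[
Z(t-C\eps)\le\widehat W_i(t)\le Z(t+C\eps)\qquad(t\le3\tau).
\]
After normalization, these weights satisfy \eqref{eq:LP} whenever $2C\eps\le\sigma\le\tau$. Since $\eps\ge1/(2p)$, the algorithm finds a solution with $\sigma=O(\eps)$. From now on $m$ is that solution.

\medskip\noindent\emph{From individuals to all points.} Let $W(x,t)=k_t*\mm(x)$ and $w(t)=W(z_{i_0},t)$. Both are nondecreasing in $t$ and vanish for $t\le0$. Use \eqref{eq:khat} and \eqref{eq:LP}, rounding the level up to the grid. This gives
\[
w(t-C\eps)\le W(z_i,t)\le w(t+C\eps)\qquad(i\in I_3,\ t\le3\tau/2).
\]
Now integrate Lemma~\ref{lem:basic}(c) against $\mm(dx)$. For $y\in D_{a_3+3h}$ and $t\le\tau$ we obtain
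\begin{equation}\label{eq:onesided}
W(y,t)\le w(t+C\eps),\qquad\frac1{2d}\sum_{v\in V}W(y+v,t)\ge w(t-C\eps).
\end{equation}
Given $x\in U$, apply the second inequality at $y=x-v_0$ for one $v_0\in V$. Bound the $2d-1$ terms with $v\ne v_0$ by the first inequality, which is allowed when $9dh\le\rho$. This gives a lower bound for $W(x,t)$. Together with the upper bound it yields
\begin{equation}\label{eq:W}
|W(x,t)-w(t)|\le2d\,\big(w(t+C\eps)-w(t-C\eps)\big)\qquad(x\in U,\ t\le\tau).
\end{equation}

The normalization in \eqref{eq:LP} gives $w(\tau-\eps)\le1\le w(\tau+\eps)$. So \eqref{eq:onesided} implies $W(x,\tau/2)\le1$ on $U$. Since $k_{\tau/2}\ge\tau^2/16$ on $B(0,s_0)$, covering $U$ by balls gives $\mm(U)\le C$. As $B(z_{i_0},\rho)\subset U$, the function $w$ is bounded by $C$ and $C$-Lipschitz for $t\le3\tau$. Hence $w(\tau)=1+O(\eps)$, and \eqref{eq:W} gives $k_\tau*\mm=1+O(\eps)$ on $U$.

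\medskip\noindent\emph{Exponential mixtures.} For $\beta\ge0$ define
\[
\Lambda(\beta)=\int_0^\tau e^{-\beta t}Z(t)\,dt,\qquad
P_\beta=\frac1{\Lambda(\beta)}\int_0^\tau e^{-\beta t}k_t\,dt,\qquad
A_\beta=\int_0^\tau e^{-\beta t}w(t)\,dt .
\]
Each $P_\beta$ is an even probability density supported in $B(0,\rho)$. Because $w$ is Lipschitz and $w(\tau)\ge1/2$, we have $A_\beta\ge e^{-\beta\tau}/C$. Hence, for $1\le\beta\le1/\eps$ and $|s|\le C\eps$,
\[
\int_{-\infty}^\tau e^{-\beta t}w(t+s)\,dt=e^{\beta s}\big(A_\beta+O(\eps e^{-\beta\tau})\big)=A_\beta\big(1+O(\beta\eps)\big).
\]
Integrating \eqref{eq:W} against $e^{-\beta t}$ therefore gives $P_\beta*\mm=\kappa_\beta(1+O(\beta\eps))$ on $U$, where $\kappa_\beta=A_\beta/\Lambda(\beta)$.

To identify $\kappa_\beta$, evaluate $(\kappa k_\tau)*P_\beta*\mm$ at $z_{i_0}$ in the two possible orders. Since $\kappa k_\tau$ is a probability density, we get $\kappa_\beta(1+O(\beta\eps))=\kappa+O(\eps)$. So, for a small constant $c_1\in(0,1]$,
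\begin{equation}\label{eq:flat}
|P_\beta*\mm-\kappa|\le C\beta\eps\quad\text{on }U,\qquad1\le\beta\le c_1/\eps .
\end{equation}

\medskip\noindent\emph{Summing over scales.} Normalize $[G]=1$. Let $E(\beta)=-\Lambda'(\beta)/\Lambda(\beta)$. It is nonnegative, and it is nonincreasing because $\Lambda$ is log-convex. Since $P_\beta$ is even and $\gamma\le t$ on the support of $k_t$,
\begin{equation}\label{eq:approx}
\|P_\beta*G-G\|_\infty\le\tfrac12\int\gamma P_\beta\le\tfrac12E(\beta).
\end{equation}
Let $J$ be the largest integer with $2^J\le c_1/\eps$, and put $Q_l=P_{2^l}$. Convolutions commute, so we have the Calder\'on-type decomposition
\[
G=Q_0*Q_0*G+\sum_{l=0}^{J-1}(Q_{l+1}+Q_l)*(Q_{l+1}-Q_l)*G+\big(G-Q_J*Q_J*G\big).
\]
Every term is supported in $U$. Integrate against $\mm-\kappa\,dx$. In all terms but the last, move the outer convolution onto the measure and apply \eqref{eq:flat}. The first term contributes $O(\eps)$. By \eqref{eq:approx}, the $l$th term of the sum contributes $O(\eps2^lE(2^l))$. By \eqref{eq:approx} and $\mm(U)\le C$, the last term contributes $O(E(2^J))=O(\eps2^JE(2^J))$.

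Now $2^lE(2^l)\le2\int_{2^{l-1}}^{2^l}E(\beta)\,d\beta$, and these integrals telescope. Therefore
\[
\Big|\int G\,d\mm-\kappa\int G\Big|\le C\eps\Big(1+\log\frac{\Lambda(0)}{\Lambda(1/\eps)}\Big).
\]
Choose $s\le1/2$ with $\bar\gamma(s)+\eps\log(1/s)\le2\delta$. The interval $[\bar\gamma(s)+\eps,\bar\gamma(s)+2\eps]$ lies in $[0,\tau]$, and $Z(t)\ge\eps^2s^d/C$ on it. Thus $\Lambda(1/\eps)\ge\eps^3s^de^{-\bar\gamma(s)/\eps}/C$, while $\Lambda(0)\le C$. The error is consequently at most
\[
C\big(\bar\gamma(s)+\eps\log(1/s)+\eps\log(1/\eps)\big),
\]
which is $O(\delta)$ by \eqref{eq:epsdelta}.\qed

\subsection{Proof of Proposition~\ref{prop:rigid}}
Assume $x_0=0$.

\medskip\noindent\emph{Choosing a level and a norm.} Let $S_t=\{|u|\le1:\gamma(u)\le t\}$. For $t\in T$ this set is compact and symmetric, and $B(0,s_0)\subset S_t\subset B(0,\rho)$. The number of cells of the partition that meet $S_t$ is nondecreasing in $t$ and lies between $1$ and $N_0$. So there are consecutive levels $t'<t$ in $T$ for which $S_{t'}$ and $S_t$ meet the same cells. With $K=\operatorname{conv}S_{t'}$,
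\[
S_t\subset S_{t'}+B(0,s_0/2)\subset\tfrac32K .
\]
By John's theorem for symmetric convex bodies (John, 1948), there is an inner product $(\cdot,\cdot)$, with norm $\|\cdot\|$ and balls $\cE_s=\{\|x\|\le s\}$, such that $\cE_1\subset K\subset\cE_{\sqrt d}$. In particular,
\[
B(0,s_0)\subset\cE_{8d},\qquad\cE_{12d}\subset B(0,12d\rho).
\]
Write $k=k_t$, $Z=Z(t)$ and $R=R_t$. Subtracting an affine function from $F$ does not change \eqref{eq:R1} or \eqref{eq:R2}. We may therefore assume that zero is a best uniform affine approximation to $F$ on $\cE_{8d}$. Put $M(s)=\sup_{\cE_s}|F|$. It suffices to show that $M(8d)\le C\theta$.

\medskip\noindent\emph{The error propagates outward linearly.} Let $8d\le\|x\|\le12d$ and $e=x/\|x\|$. Choose $u_*\in S_{t'}$ that maximizes $(e,u)$, and let $H=(e,u_*)\ge1$. Put $x'=x-2u_*$.

Suppose that $y=x-u$ has positive weight in $RF(x,x')$. Then $u$ and $2u_*-u$ both lie in $S_t\subset\frac32K$. It follows that
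\[
(e,u)\ge2H-\tfrac32H\ge\tfrac12,\qquad\|u\|\le2\sqrt d .
\]
The same two bounds hold for $u=2u_*$. In either case,
\[
\|x-u\|^2\le\|x\|^2-\|x\|+4d\le(\|x\|-\tfrac14)^2 .
\]
So $x'$ and all points of positive weight lie in $\cE_{\|x\|-1/4}$.

The total weight is $\int k(u_*+v)k(-u_*+v)\,dv$. It is at least $1/C$, because $\gamma(\pm u_*+v)\le t'+\sqrt{2\omega(|v|)}$ and $t-t'=\tau/N_0$. Dividing $RF(x,x')$ by this weight gives
\[
|F(x)|\le3M(\|x\|-\tfrac14)+C\theta.
\]
After $16d$ iterations,
\begin{equation}\label{eq:out}
M(12d)\le C\big(M(8d)+\theta\big).
\end{equation}

\medskip\noindent\emph{A sum of squares.} Fix $x\in\cE_{8d}$. Let $u$ and $v$ be independent with density $k/Z$, and set
\[
\Xi(u,v)=F(x+u+v)-F(x+u)-F(x+v)+F(x).
\]
All four points lie in $\cE_{12d}$. We have
\[
\E[\Xi\mid u]=\big(RF(x+u)-RF(x)\big)/Z=O(\theta),
\]
and likewise given $v$. Hence $\E[\Xi F(x+u)]$, $\E[\Xi F(x+v)]$ and $\E[\Xi F(x)]$ are all $O(\theta M(12d))$. For the remaining term, exchangeability of $u$ and $v$ gives
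\begin{align*}
\E[\Xi\,F(x+u+v)]&=\E\big[\big(F(x+u+v)-2F(x+u)+F(x)\big)F(x+u+v)\big]\\
&=-Z^{-2}\int_{\cE_{12d}}RF(x,x')\,F(x')\,dx'=O(\theta M(12d)).
\end{align*}
Combining the four terms gives $\E\,\Xi^2\le C\theta M(12d)$. Since $k\ge1/C$ on $B(0,s_0)$, the Cauchy--Schwarz inequality yields
\[
\iint_{|u|,|v|\le s_0}|\Xi(u,v)|\,du\,dv\le C\chi,\qquad\chi:=\sqrt{\theta M(12d)} .
\]

\medskip\noindent\emph{Affine approximation.} Let $\varphi$ be a fixed smooth even probability density supported in $B(0,s_0)$. Put $F_1=F*\varphi$ and $F_2=F_1*\varphi$. Integrate $\Xi$ against $\nabla\varphi(u)\nabla\varphi(v)^{\sf T}$, against $-\nabla\varphi(u)\varphi(v)$, and against $\varphi(u)\varphi(v)$. This shows that, throughout $\cE_{8d}$,
\[
\nabla^2F_2=O(\chi),\qquad\nabla(F_2-F_1)=O(\chi),\qquad F_2-2F_1+F=O(\chi).
\]
The set $\cE_{8d}$ is convex with bounded diameter, and
\[
F=F_2-2(F_2-F_1)+(F_2-2F_1+F).
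\]
So $F$ is within $C\chi$ of an affine function there. By our normalization and \eqref{eq:out},
\[
M(8d)^2\le C\theta\big(M(8d)+\theta\big).
\]
Therefore $M(8d)\le C\theta$.\qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:all}}
The algorithm solves polynomially many linear programs with rational data of polynomial size, which gives the running time.

For $i\in I_2$ we have $B(z_i,\rho)\subset D_{a_3+3\rho}$. Only individuals in this ball contribute to \eqref{eq:res}, and their total weight is at most $C$. So, for $\|f\|_\infty\le L$, replacing $\hat k_t(i,l)$ by $k_t(z_i-z_l)$ throughout \eqref{eq:res} changes each expression by $O(\eps)$.

\medskip\noindent\emph{The optimal residual is $O(\delta)$.} Every hyperplane is at distance at least $r_*/2$ from some sample point in $D_r$, provided $h\le r_*/2$. Choose $z_{i_1},\dots,z_{i_d}\in D_r$ successively, each at distance at least $r_*/2$ from the affine span of $z_{i_0}$ and the earlier choices. The matrix $Y$ with columns $z_{i_\nu}-z_{i_0}$ has $|\det Y|\ge(r_*/2)^d$. By Cramer's rule and Hadamard's inequality, the points $Y^{-1}(z_i-z_{i_0})$ lie in $[-L,L]^d$. They also satisfy \eqref{eq:pins}.

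Each of their coordinates is an affine function of $z_i$, for which \eqref{eq:R1} and \eqref{eq:R2} vanish. The corresponding integrands have norm $[\,\cdot\,]\le C$ by Lemma~\ref{lem:basic}(a), since the affine factor may be cut off smoothly outside $D$. By Proposition~\ref{prop:quad}, each coordinate has residual $O(\delta)$.

\medskip\noindent\emph{A small residual forces affinity.} Let $f$ be a coordinate vector of the minimizer in Step (4), before the final replacement. Thus $\|f\|_\infty\le L$ and $\operatorname{Res}(f)\le C\delta$. Define
\[
F(x)=\sum_{l:\,z_l\in U}m_lf_l\,k_\tau(x-z_l),
\]
so that $[F]\le C$. The first expression in \eqref{eq:res} at $t=\tau$, together with $k_\tau*\mm=1+O(\eps)$, gives
\begin{equation}\label{eq:interp}
f_i=F(z_i)+O(\delta)\qquad(i\in I_2).
\end{equation}
Suppose that $z_i,z_j\in D_{a_2+\rho}$. Then $i$, $j$ and every $l$ that contributes to \eqref{eq:res} belong to $I_2$. We may thus replace $f$ by $F$ in \eqref{eq:res} at a cost of $O(\delta)$. Proposition~\ref{prop:quad} and Lemma~\ref{lem:basic}(a) then give
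\[
R_tF(z_i)=O(\delta),\qquad R_tF(z_i,z_j)=O(\delta)\qquad(t\in T).
\]
By Lemma~\ref{lem:basic}(a), both \eqref{eq:R1} and \eqref{eq:R2} have norm $[\,\cdot\,]\le C$ in each argument separately. Applying Lemma~\ref{lem:basic}(b) to one argument at a time extends the two bounds to all $x,x'\in D_{a_2+2\rho}$.

For $x_0\in\Omega\subset D_{2a_2}$ we have $B(x_0,12d\rho)\subset D_{a_2+2\rho}$. By Proposition~\ref{prop:rigid}, $F$ is within $C\delta$ of an affine function on $B(x_0,s_0)$. Cover $\Omega$ by at most $C$ open balls of radius $s_0/4$ with centres in $\Omega$. Their intersection graph is connected, because $\Omega$ is connected. If two of them meet, the concentric balls of radius $s_0$ share a ball of radius $s_0/2$, so the two affine functions differ by $O(\delta)$ on all of $D$. Hence a single affine function approximates $F$ within $C\delta$ on $\Omega$.

All individuals in $I_1$ lie in $\Omega$. Applying this argument and \eqref{eq:interp} to each coordinate, we find a matrix $S$ and a vector $b$ with
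\[
\hat z_i=Sz_i+b+O(\delta)\qquad(i\in I_1).
\]
Now form $Y$ from the indices $i_\nu$ selected by the algorithm. By \eqref{eq:pins}, $SY=\mathrm{Id}+O(\delta)$, and $Y$ has operator norm at most $\sqrt d$. So $S$ is invertible and $S^{-1}$ has norm at most $2\sqrt d$. Consequently
\begin{equation}\label{eq:final}
\max_{i\in I_1}|S^{-1}(\hat z_i-b)-z_i|\le C\delta .
\end{equation}
Since $I_1$ contains every individual in $D_r$, Theorem~\ref{thm:upper} follows.

\medskip\noindent\emph{The boundary layer.} Choose $s\in(0,1]$ with $\omega(s)\le c\zeta^2/8$. Then choose $r$ so small that every point of $D$ is within $s/2$ of $D_{2r}$. If $h\le\min(r,s/2)$, every individual is within distance $s$ of a member of $I_1$. If $i\notin I_1$ receives the position of $j$, then $c|z_i-z_j|^2\le\omega(s)+2\eps$. For small $\eps$ this gives $|z_i-z_j|\le\zeta/2$. Corollary~\ref{cor:all} now follows from \eqref{eq:final}.\qed

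\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The sample.} Translate so that $B(0,2r_*)\subset D_r$, and put $h'=hr/\sqrt d$. Place one individual at each point of $h'\Z^d\cap D$. For $x\in D$, convexity shows that $B((1-h)x,hr)$ lies in $D\cap B(x,h)$. This ball contains a lattice point, so the gap is at most $h$. At most $n/2$ individuals have been used. Call the others \emph{free}, and place them at the origin.

We use the following separation fact. Suppose that two samples share the lattice individuals, and that some free individual has two positions in $B(0,2r_*)$ that are at least $\Delta$ apart. Then no output has loss below $\Delta/C$ for both samples, if $C$ is large enough.

To prove it, suppose that $A$ and $A'$ are alignments with error at most $\theta=\Delta/C$. The lattice points in $D_r$ include the vertices of a simplex whose volume is bounded below by a constant. The points $A\hat z_i$ for these vertices have the same property, so $A$ is invertible. The map $A'A^{-1}$ moves these points by at most $2\theta$, and hence moves every point of $B(0,2)$ by $O(\theta)$. Applying this to the free individual gives $\Delta=O(\theta)$, which is a contradiction for large $C$.

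\medskip\noindent\emph{The fields.} Put $\omega_0=2\pi/h'$. For $0\le w\le1/2$ and $x\in\R^d$, define
\[
\Phi_{w,\pm}(x)=\big(\sqrt{1-w}\,e^{\mathrm ix_1},\ \sqrt w\,e^{\mathrm i(1\pm\omega_0)x_1},\ e^{\mathrm ix_2},\dots,e^{\mathrm ix_d}\big)\in\mathbb C^{d+1}\cong\R^{2d+2}.
\]
Let $\xi_1,\dots,\xi_p$ be independent and uniform on the unit sphere of $\R^{2d+2}$, and set
\[
q_\ell(x)=\tfrac12+\sqrt{12(d+1)c}\ \langle\xi_\ell,\Phi_{w,\pm}(x)\rangle .
\]
Since $|\Phi_{w,\pm}|^2=d$, the condition on $c$ gives $q_\ell\in[1/4,3/4]$. These fields are stationary, with
\[
\gamma(u)=6c\Big[(1-w)(1-\cos u_1)+w\big(1-\cos((1\pm\omega_0)u_1)\big)+\sum_{\nu\ge2}(1-\cos u_\nu)\Big].
\]
For $|u|\le1$, the inequality $1-\cos s\ge s^2/3$ on $[-1,1]$ gives $\gamma(u)\ge c|u|^2$. Also
\[
\gamma(u)\le3c|u|^2+Cw\min(1,|u|^2/h^2).
\]
The assumptions on $\omega$ give $\omega(s)\ge6cs^2$ and $\omega(s)\ge\omega(h)\min(1,s^2/h^2)$. So \eqref{eq:class} holds whenever $w\le\omega(h)/C$.

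\medskip\noindent\emph{The term $\sqrt{\log n/p}$.} Take $w=0$. For each free individual, form the hypothesis in which that individual alone is moved to $\Delta e_1$. Conditionally on the $\xi_\ell$, two hypotheses differ in $2p$ binomial variables, whose parameters differ by $O(\Delta)$. The Kullback--Leibler divergence between the laws of the genotypes is therefore at most $Cp\Delta^2$. By Fano's inequality, every test errs under some hypothesis with probability at least
\[
1-\frac{Cp\Delta^2+\log2}{\log(n/2)} .
\]
This is at least $1/2$ if $\Delta$ is a small constant times $\min(1,\sqrt{\log n/p})$. The separation fact turns an estimator into a test, and gives the first term of the bound.

\medskip\noindent\emph{The term $\omega(h)$.} Let $\Delta_0$ be a sufficiently small constant times $\omega(h)$. Let $\Delta$ be the largest element of $h'(\Z_{\ge0}+[0,1/100])$ that does not exceed $\Delta_0$. Then $\Delta\ge\Delta_0/100$, and $\omega_0\Delta$ is within $0.1$ of $2\pi\Z$.

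Consider two hypotheses, labelled $\pm$. One free individual is placed at $(h'/4\mp\Delta)e_1$, and the fields are built from $\Phi_{w_\pm,\pm}$. By rotation invariance of $\xi_\ell$, the law of the genotypes depends only on the Gram matrix of the vectors $\Phi_{w_\pm,\pm}(z_i)$. The diagonal entries and the entries between lattice points are the same under both hypotheses. The entry between the moved individual and a lattice point $x$ is
\[
\operatorname{Re}\big[e^{\mathrm i(h'/4-x_1)}\psi_\pm\big]+\sum_{\nu\ge2}\cos x_\nu,\qquad
\psi_\pm=e^{\mp\mathrm i\Delta}\big(1-w_\pm+w_\pm e^{\mathrm i(\pm\pi/2-\omega_0\Delta)}\big).
\]
As $w_\pm$ runs over $[0,1]$, the number $\psi_\pm$ traces a chord of the unit circle. The chord starts at $e^{\mp\mathrm i\Delta}$ and ends within angle $0.2$ of $\pm\mathrm i$. The endpoints of the two chords interlace, so the chords cross. Their angle is bounded away from $0$ and $\pi$, and their starting points are at most $2\Delta$ apart. The crossing therefore occurs at values $0\le w_\pm\le C\Delta$.

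With these values both models satisfy \eqref{eq:class}, and the genotypes have exactly the same law under both. By the separation fact, the loss is at least $\Delta/C$ with probability at least $1/2$ under one of them. Taking the larger of the two lower bounds proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:gap}}
Rescale the square to $(-1,1)^2$. Let $\operatorname{sq}$ be the $\pm1$ square wave of period $6$. For each SNP take independent uniform phases $U_1,U_2$, and set
\[
q(x)=\tfrac12+\tfrac14\operatorname{sq}(x_1+U_1)+\tfrac14\operatorname{sq}(x_2+U_2).
\]
Then $\gamma(u)$ is a positive multiple of $\|u\|_1$ for $|u|\le3$, so \eqref{eq:class} holds in the original scale.

The neighbourhood graph joins grid points with $\|u\|_1\le t$, where we may take $t=t_N\in(0,4]$ to be a multiple of the grid spacing. By concavity of the square root, a shortest path uses steps of full length $t$ and at most one shorter step. The squared graph distance is thus proportional to $f_t(\|u\|_1)$, where
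\[
f_t(s)=t^2\Big(\lfloor s/t\rfloor+\sqrt{s/t-\lfloor s/t\rfloor}\Big)^2,\qquad f_0(s)=s^2 .
\]
This function is jointly continuous on $[0,4]^2$. \GAP{} returns two scaled eigenvectors of the doubly centred matrix of these squared distances. For $t=4$ this is PCA.

Suppose that the error tends to zero along a subsequence. Pass to a further subsequence with $t_N\to t\in[0,4]$, and write $f=f_t$. View the normalized matrices as integral operators with piecewise constant kernels. They converge in norm to the doubly centred operator with kernel $f(\|x-y\|_1)$. The span of the two output vectors is invariant and has dimension at most two. Since the error vanishes, this span converges to the span of $x_1$ and $x_2$, which is therefore invariant under the limit operator. Hence
\[
\Psi(x)=\int_{(-1,1)^2}f(\|x-y\|_1)\,y_1\,dy
\]
is affine on the square.

In the sense of distributions, with $\delta_0$ the Dirac mass,
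\[
(\partial_1^2-\partial_2^2)f(|u_1|+|u_2|)=2\delta_0(u_1)f'(|u_2|)-2\delta_0(u_2)f'(|u_1|).
\]
This is a direct calculation for smooth $f$, and it extends to our absolutely continuous $f$ by approximation. Since $f(0)=0$, on the square we obtain
\[
0=(\partial_1^2-\partial_2^2)\Psi=2x_1\big[f(1+x_2)+f(1-x_2)\big]-2\int_{-1}^1f'(|x_1-y|)\,y\,dy .
\]
If $t\ge2$, then $f(s)=ts$ on $[0,2]$ and the right side equals $4tx_1$, a contradiction. If $t<2$, the identity forces $f(s)+f(2-s)$ to be constant on $(0,2)$. This fails for $t=0$. It also fails for $0<t<2$, because the right derivative of $f$ at $t$ is infinite while its left derivative at $2-t$ is finite.\qed

\end{document}
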